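\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NC}{N_{\rm C}}

\begin{document}

\title{A Counting Proof of the \texttt{TS-GE} Regret Bound for Multi-Play Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thompson sampling with group exploration (\texttt{TS-GE}) is an algorithm of Ghatak for non-stationary bandits in which several arms can be played at once. With $K$ arms, horizon $T$ and $\NC$ randomly timed changes, its regret is stated to be $\mathcal{O}(K\log T+\sqrt{T}\max\{\NC(1+\log K),T^{2/5}\})$, provided that the changes are sufficiently large and sufficiently likely. We prove this theorem in a few lines, both in expectation and with high probability, by counting the episodes that contain no change. The proof applies to every policy and needs no condition on the size of the changes. It also shows that, under the theorem's own hypothesis, the bound is at least linear in $T$. Finally, we show that the theorem cannot be strengthened to hold conditionally on each value of $\NC$: that statement is false for \texttt{TS-GE} and, when $K$ may grow with $T$, for every policy.
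\end{abstract}

\section{Introduction}
In a piece-wise stationary multi-armed bandit, the mean rewards jump at unknown times and the player competes with the currently best arm. Motivated by wireless networks, Ghatak~\cite{ghatak} studied a version in which the player may pull a set of arms and observe their average reward. The main result of that work~\cite[Theorem~1]{ghatak} is that its algorithm, \texttt{TS-GE}, has regret
\begin{align}
\mathcal{R}(T)\leq\mathcal{O}\left(K\log T+\sqrt{T}\max\left\{\NC(1+\log K),\,T^{2/5}\right\}\right). \label{eq:bound}
\end{align}
There are two hypotheses. Each change has size at least $2\sigma$, where $\sigma^2$ is the reward variance, and the per-slot change probability $p_{\rm b}$ satisfies
\begin{align}
p_{\rm b}\geq 1-\left(\frac1T\right)^{\frac{1}{\sqrt T-T^{2/5}}}. \label{eq:pb}
\end{align}
We show that \eqref{eq:bound} follows directly from \eqref{eq:pb}.

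\subsection{Related Work}
{\bf Upper bounds:} Algorithms that detect changes are commonly analyzed by controlling false alarms, late detections, and the regret between changes; see Cao {\it et al.}~\cite{cao} and, more recently, Gerogiannis {\it et al.}~\cite{gerogiannis}. The argument in~\cite{ghatak}, which is the only earlier one for \eqref{eq:bound} that we know of, has this form. It combines a localization lemma, two missed-detection lemmas, a false-alarm estimate, and the analysis of Thompson sampling (TS) by Agrawal and Goyal~\cite{ag}. We keep two of its ideas. An episode that contains a change is charged its worst-case regret, and \eqref{eq:pb} is used to make a long wait for a change unlikely. In~\cite{ghatak} the second idea serves to exclude changes late in an episode. Our observation is that it also excludes episodes without a change, so that nothing else is left to analyze.

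{\bf Lower bounds:} Garivier and Moulines~\cite[Theorem~13]{gm} showed that a policy with small stationary regret is slow to notice an improvement in an inferior arm. Section~\ref{sec:disc} adapts their argument to averaged rewards, with the help of a variance inequality in the spirit of Dembo {\it et al.}~\cite{dks}. Neither is used in the proof of \eqref{eq:bound}.

\subsection{Motivation and Contribution}
Our aim is to find out what \eqref{eq:bound} depends on, and how much it asserts.
\begin{itemize}
\item We prove \eqref{eq:bound} with explicit constants and without any auxiliary result. Table~\ref{tab:comp} compares the two arguments.
\item The count $\NC$ is random, and~\cite{ghatak} does not specify in which sense the bound is meant. We prove it in expectation, and for the realized $\NC$ outside an event of super-polynomially small probability. We then show that the exceptional event cannot be removed. In particular, we do not confirm the interpretation of \eqref{eq:bound} in~\cite{ghatak} as a sub-linear guarantee.
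\end{itemize}
Sections~\ref{sec:setup} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:analysis} contains the entire proof of \eqref{eq:bound}. Section~\ref{sec:disc} examines its limits, and Section~\ref{sec:con} concludes.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Ingredient} & \textbf{This paper} & \textbf{Argument in~\cite{ghatak}}\\ \hline
Hypothesis \eqref{eq:pb} & Used & Used\\
Changes of size at least $2\sigma$ & Not used & Used\\
Concentration of rewards & Not used & Hoeffding and Gaussian tails\\
Missed detection & Not used & Two lemmas, six cases\\
False alarm & Not used & Separate estimate\\
Regret of TS & Not used & Imported from~\cite{ag}\\ \hline
\end{tabular}
\caption{Ingredients of the two arguments for \eqref{eq:bound}}
\label{tab:comp}
\end{table}

\section{Problem Setup}
\label{sec:setup}
We use the model of~\cite{ghatak}, with $K=2^d\geq2$ arms $a_0,\ldots,a_{K-1}$.

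{\bf Reward distribution:} In slot $t$, arm $a_i$ has a reward $R_i(t)$ with mean $\mu_i(t)$. Given the means, the rewards are independent truncated Gaussians on $[0,R_{\max}]$ with variance $\sigma^2$. Let $\Delta_{\max}$ be a constant that bounds every difference $\mu_i(t)-\mu_j(t)$; one may take $\Delta_{\max}=R_{\max}$. The existence of this constant is all that Theorem~\ref{thm:main} uses about the rewards.

{\bf Multiple plays:} In each slot a policy $\pi$ selects a non-empty set $\pi(t)$ of arms. It observes the average $R_\pi(t)$ of their rewards, together with a Bernoulli trial of parameter $R_\pi(t)/R_{\max}$. We write $\mu_\pi(t)$ for the average of their means.

\subsection{Non-stationarity model}
The horizon $T\geq4$ consists of $\sqrt T$ episodes of $\sqrt T$ slots each. These episodes belong to the environment and do not depend on the policy. In each slot of an episode, the environment makes an independent trial with success probability $p_{\rm b}$. At the first success, the mean of a uniformly chosen arm changes, and no further change occurs in that episode. The total number of changes is $\NC$.

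\subsection{Regret}
A policy may spend $T_{\rm ETC}\geq0$ slots on initialization before the first episode. As in~\cite[Appendix~C]{ghatak}, we charge these slots too. The regret is
\begin{align*}
\mathcal{R}(T)=\sum_t\Big(\max_i\mu_i(t)-\E\left[\mu_\pi(t)\mid\text{the changes}\right]\Big),
\end{align*}
where the sum runs over all $T_{\rm ETC}+T$ slots. Both $\mathcal{R}(T)$ and $\NC$ are functions of the random sequence of changes.

\section{\texttt{TS-GE}: Algorithm Description}
\label{sec:alg}
The algorithm has a constant accuracy parameter $\delta>0$. It starts by playing each arm $n_{\rm ETC}=\lceil\frac{R_{\max}}{2\delta^2}\ln T\rceil$ times, so that
\begin{align}
T_{\rm ETC}=Kn_{\rm ETC}=\mathcal{O}(K\log T). \label{eq:etc}
\end{align}
This is the only property of the algorithm needed for Theorem~\ref{thm:main}.

Each episode then opens with a TS phase, which follows~\cite[Algorithm~2]{ag}.\footnote{The pseudo-code in~\cite{ghatak} prints the two Beta updates interchanged. We follow the text of that paper, which prescribes the rule of~\cite{ag}. Theorem~\ref{thm:main} covers both versions.} The Beta parameters start from one and carry over between episodes. The last $T_{\rm BP}=\lfloor T^{2/5}\rfloor$ slots form a broadcast probing (BP) phase, in which all the arms are played together. Let $\hat\mu_{\rm BP}$ be the average observation in this phase, and let $\hat\mu_i$ be the average reward over the individual plays of $a_i$ so far. An alarm is raised if
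\begin{align}
\Big|\frac1K\sum_i\hat\mu_i-\hat\mu_{\rm BP}\Big|\geq4\delta. \label{eq:test}
\end{align}
An alarm triggers group exploration (GE). This plays each of $d$ binary-coded groups of arms $n_{\rm ge}$ times to locate the changed arm, and then overwrites that arm's estimate and Beta parameters.

\section{Analysis of \texttt{TS-GE}}
\label{sec:analysis}
\begin{theorem}
\label{thm:main}
Assume \eqref{eq:pb}. Then every policy satisfies
\begin{align}
\E[\mathcal{R}(T)]\leq\Delta_{\max}\left(T_{\rm ETC}+\sqrt T\,\E[\NC]+1\right) \label{eq:mean}
\end{align}
and, with probability at least $1-T^{-T^{2/5}/2}$,
\begin{align}
\mathcal{R}(T)\leq\Delta_{\max}\left(T_{\rm ETC}+\sqrt T\,\big(\NC+T^{2/5}\big)\right). \label{eq:whp}
\end{align}
In particular, by \eqref{eq:etc}, \texttt{TS-GE} satisfies \eqref{eq:bound} both in expectation and with this probability.
\end{theorem}

\begin{IEEEproof}
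Let $Q=\sqrt T-\NC$ be the number of episodes without a change. Each slot costs at most $\Delta_{\max}$, and $T=\sqrt T(\NC+Q)$. Hence
\begin{align}
\mathcal{R}(T)\leq\Delta_{\max}\left(T_{\rm ETC}+\sqrt T\,(\NC+Q)\right). \label{eq:count}
\end{align}
By \eqref{eq:pb}, each episode is free of changes with probability
\begin{align*}
(1-p_{\rm b})^{\sqrt T}\leq(1-p_{\rm b})^{\sqrt T-T^{2/5}}\leq\frac1T.
\end{align*}
Thus $\E[Q]\leq1/\sqrt T$, and taking expectations in \eqref{eq:count} gives \eqref{eq:mean}. The episodes are independent, so $\PP(Q\geq k)\leq\binom{\sqrt T}{k}T^{-k}\leq T^{-k/2}$. The choice $k=\lceil T^{2/5}\rceil$ gives \eqref{eq:whp}.
\end{IEEEproof}

The conclusion is unaffected by two conventions that~\cite{ghatak} leaves open.

{\bf Fewer than $\sqrt T$ changes:} The introduction of~\cite{ghatak} describes $\NC$ as smaller than $\sqrt T$. To impose this strictly, condition on $Q\geq1$ and on the index of the first episode without a change. The later episodes keep their law, so $Q-1$ obeys both of the estimates above. The bounds grow by $\Delta_{\max}\sqrt T$, which \eqref{eq:bound} absorbs.

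{\bf Slots spent on GE:} We have counted these slots within the horizon. Suppose instead that they are charged in addition, with $n_{\rm ge}=\mathcal{O}(\sqrt T)$. Then the factor $\sqrt T$ in \eqref{eq:count} becomes $\mathcal{O}(\sqrt T(1+\log K))$. We have $\E[Q]\leq\E[\NC]$, and $Q=\mathcal{O}(\NC)$ whenever $Q<T^{2/5}$. So \eqref{eq:bound} again follows in both senses.

\section{Discussion on Regret}
\label{sec:disc}
The right side of \eqref{eq:pb} tends to zero, but only at the rate $(\ln T)/\sqrt T$, while an episode has $\sqrt T$ slots. As the proof shows, $\NC=\sqrt T$ with probability at least $1-1/\sqrt T$. On that event the right side of \eqref{eq:bound} is of order at least $T$. This is why no analysis of learning or detection is needed.

One may ask whether a finer analysis would give \eqref{eq:bound} for every sequence of changes, or at least conditionally on each value of $\NC$. Such a statement would be sub-linear for small $\NC$, as intended in~\cite{ghatak}. The following instance shows that it is false.

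Take $R_{\max}=1$, a small constant $\sigma\leq1/8$, and equality in \eqref{eq:pb}. Let $F_-,F_0,F_+$ be the truncated Gaussian laws with means $1/4,1/2,3/4$. Initially $a_0$ has law $F_0$ and all other arms have law $F_-$. A change gives the chosen arm the law $F_+$, or the law $F_-$ if it already has law $F_+$. Both hypotheses of~\cite[Theorem~1]{ghatak} hold, and the events $\NC=0$ and $\NC=1$ have positive probability.

\begin{proposition}
\label{prop:false}
On this instance, the following hold as $T\to\infty$.
\begin{enumerate}
\item[(i)] For any fixed $\delta>0$ and fixed $K>1/(2\delta)$, \texttt{TS-GE} has $\E[\mathcal{R}(T)\mid\NC=1]=\Omega(T^{0.95})$.
\item[(ii)] For $T^{7/8}\leq K<2T^{7/8}$, every policy with $\E[\mathcal{R}(T)\mid\NC=0]=\mathcal{O}(T^{0.9})$ has $\E[\mathcal{R}(T)\mid\NC=1]=\Omega(T^{0.95})$.
\end{enumerate}
In both cases, the right side of \eqref{eq:bound} is $\mathcal{O}(T^{0.9})$ for $\NC\leq1$.
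\end{proposition}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:false}.
\end{IEEEproof}

The reason for (i) is that a change of size $\Delta$ moves the broadcast average by only $\Delta/K$, which can lie below the threshold in \eqref{eq:test}. For the same reason, the missed-detection bound in~\cite[Lemma~2]{ghatak} cannot hold without a further condition relating $\delta$ to $K$. Part (ii) shows that no tuning or modification of the algorithm yields the conditional bound uniformly in $K$ and $T$.

\section{Conclusion}
\label{sec:con}
The regret bound of \texttt{TS-GE} allows linear regret in each episode with a change, and its hypothesis places a change in almost every episode. These two facts prove the bound, in expectation and with high probability, for every policy with $\mathcal{O}(K\log T)$ initialization slots. The version conditioned on an arbitrary number of changes is false. A guarantee of the same form for rare changes would therefore need different hypotheses, including a restriction on $K$ in terms of $T$.

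\appendices
\section{Proof of Proposition~\ref{prop:false}}
\label{app:false}
Following~\cite{gm}, we look at a window after the change in which the improved arm is neglected. Given $\NC=1$, let the change affect arm $a_J$ in slot $\tau\in\{1,\ldots,T\}$. The episode containing $\tau$ is uniform, and $J$ is uniform and independent of $\tau$. Put $w=\lfloor T^{0.95}\rfloor$ and $W=\{t\leq T:\tau\leq t<\tau+w\}$. An interval of $w$ slots meets at most $w/\sqrt T+2$ episodes, so for every slot $t$,
\begin{align}
\PP(t\in W)\leq\frac wT+\frac2{\sqrt T}\leq3T^{-0.05}. \label{eq:window}
\end{align}
Taking $t=T$ shows that $|W|=w$ with probability $1-o(1)$.

Let $\PP_1$ be the law of $(\tau,J)$ and the run, given $\NC=1$ and $J\neq0$. Let $\PP_0$ be the law under which $(\tau,J)$ is drawn in the same way but the change is not applied. Under $\PP_0$, the run is independent of $(\tau,J)$ and is distributed as a run with $\NC=0$.

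Let $A$ be the event that $\pi(t)\neq\{a_J\}$ for all $t\in W$. After the change, any set other than $\{a_J\}$ costs at least $1/8$, since at least half of its arms have mean at most $1/2$. Also, $J\neq0$ with probability at least $1/2$. Therefore
\begin{align*}
\E[\mathcal{R}(T)\mid\NC=1]\geq\frac w{16}\big(\PP_1(A)-o(1)\big),
\end{align*}
and in each part it suffices to show that $\PP_1(A)\to1$.

{\bf Part (i):} First consider \texttt{TS-GE} with all alarms ignored. Under $\PP_0$, its TS slots together form an ordinary stationary TS run. By~\cite[Theorem~2]{ag}, TS with rewards in $[0,1]$ and a unique best arm has expected regret $\mathcal{O}((\sum_i\Delta_i^{-2})^2\ln T)$ in $T$ plays, where the $\Delta_i$ are the gaps of the inferior arms. Here $K$ is fixed and all gaps equal $1/4$, so the expected number of TS plays of inferior arms is $\mathcal{O}(\log T)$. By independence and \eqref{eq:window},
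\begin{align*}
\PP_0(A^c)=\mathcal{O}(T^{-0.05}\log T)=o(1).
\end{align*}
Couple the runs under $\PP_0$ and $\PP_1$ so that they share all randomness except the rewards of $a_J$ from slot $\tau$ on. Their TS plays and estimates $\hat\mu_i$ agree until $a_J$ is first played alone at or after $\tau$. Hence $A$ occurs in both runs or in neither, and on $A$ the estimates agree up to the end of $W$.

It remains to rule out an alarm before $W$ ends. In the stationary run, each $\hat\mu_i$ is the average of the first $n\geq n_{\rm ETC}$ terms of an i.i.d.\ sequence. By Hoeffding's inequality, all these estimates stay within $2\delta$ of the initial means, except with probability at most $2K\sum_{n\geq n_{\rm ETC}}e^{-8n\delta^2}=o(1)$. In the changed run, given $(\tau,J)$, every $\hat\mu_{\rm BP}$ lies within $\delta$ of its expectation, except with probability at most $2\sqrt T e^{-2\delta^2T_{\rm BP}}=o(1)$. That expectation differs from the average of the initial means by at most $1/(2K)<\delta$.

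So, with $\PP_1$-probability $1-o(1)$, the event $A$ occurs and the statistic in \eqref{eq:test} stays below $4\delta$ up to the end of $W$. In that case \texttt{TS-GE} itself makes the same plays up to the end of $W$. Hence $\PP_1(A)\to1$ for \texttt{TS-GE}.

{\bf Part (ii):} Let $X$ count the slots $t\in W$ with $\pi(t)\neq\{a_0\}$. Under $\PP_0$, any set other than $\{a_0\}$ costs at least $1/8$. By assumption, the whole horizon therefore contains $\mathcal{O}(T^{0.9})$ such plays in expectation, and \eqref{eq:window} gives $\E_0[X]=\mathcal{O}(T^{0.85})$. Since $J$ is uniform on $K-1$ values and independent of $\tau$ and the run,
\begin{align}
\PP_0(A^c)\leq\frac{\E_0[X]}{K-1}=\mathcal{O}(T^{-0.025}). \label{eq:small}
\end{align}

Next we bound the information in one observation. The density ratio $f=dF_+/dF_-$ lies between two positive constants on $[0,1]$. Let $v$ be its variance under $F_-$, and put $\kappa=v/\min f$. Fix a set $S$ with $n\geq1$ arms other than $a_0$, let $a_j$ be one of these, and let $Y$ be the average reward of $S$. With expectations under the initial laws, the likelihood ratio of $Y$ after a change in $a_j$ is
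\begin{align*}
L=\E[f(R_j)\mid Y]=\E\Big[\frac1n\sum_{a_i\in S\setminus\{a_0\}}f(R_i)\,\Big|\,Y\Big],
\end{align*}
where the second equality holds by symmetry. Thus $\E[L]=1$, $L\geq\min f$, and $\operatorname{Var}(L)\leq v/n$. The Kullback--Leibler divergence between the laws of $Y$ before and after the change is consequently
\begin{align*}
\E[-\ln L]\leq\E\left[\frac1L-1\right]=\E\left[\frac{(L-1)^2}{L}\right]\leq\frac\kappa n.
\end{align*}
The divergence is zero for a change outside $S$. The Bernoulli trial adds nothing, as its law given $Y$ is unchanged. Averaged over $J$, each slot counted by $X$ therefore contributes at most $\kappa/(K-1)$.

Restrict $\PP_0$ and $\PP_1$ to $(\tau,J)$ and the history up to the end of $W$. The chain rule and \eqref{eq:small} give
\begin{align*}
\mathrm{KL}(\PP_0\,\|\,\PP_1)\leq\frac{\kappa\,\E_0[X]}{K-1}=o(1).
\end{align*}
By Pinsker's inequality, $\PP_1(A)\geq\PP_0(A)-o(1)\to1$. \hfill$\blacksquare$

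\end{document}
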